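\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\hth}{\hat\theta}

\title{The sharp regret--Hellinger inequality for Gaussian empirical Bayes\\
with arbitrary priors in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for empirical Bayes denoising and for score estimation are commonly obtained in two steps: a Gaussian mixture density is estimated in Hellinger distance, and the density error is converted into a score error. For general priors the second step rests on an inequality of Jiang and Zhang and its multivariate extension, which lose three logarithmic factors and a power of the dimension. Sharp results have been available for compactly supported priors on the line. We determine the cost of the conversion for arbitrary priors in every dimension. If a Gaussian location mixture on $\R^d$ is known to Hellinger accuracy $\varepsilon$, and $L=\log(1/\varepsilon)$, then the smallest regret that can be guaranteed is
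\[
\varepsilon^2\,(d+L)\,\log^2\Big(e+\frac{L^3}{d+L}\Big)
\]
up to universal constants. It is attained by clipping Tweedie's formula, with no support or moment condition. In fixed dimension the factor $L^3$ becomes $L\log^2L$, and the iterated logarithm cannot be removed. For $d\ge L^3$ no logarithm remains. The upper bound uses only powers of the Laplacian of the density error, together with weighted estimates for the heat and wave equations. The lower bound uses oscillating perturbations of a random codebook.
\end{abstract}

\section{Introduction}

Consider the denoising problem $Y=\theta+Z$, in which the signal $\theta\in\R^d$ is drawn from an unknown prior $P$ and the noise $Z$ is an independent standard Gaussian vector. The observation has a Gaussian mixture density $p$, and by Tweedie's formula the Bayes rule is $y+\nabla\log p(y)$ \citep{Robbins,Efron}. Learning to denoise is therefore the same problem as learning the score $\nabla\log p$.

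For the density itself there is a well-developed theory. Maximum likelihood produces a prior $Q$ whose mixture density $q$ is close to $p$ in Hellinger distance, at rates governed by metric entropy \citep{GV,Zhang,SG}. The performance of the resulting denoiser, however, depends on a derivative of $q$, which the Hellinger distance does not control directly.

The standard link between the two is due to \citet{JZ} for $d=1$ and to \citet{SG} for general $d$. For a floor $\rho=(2\pi)^{-d/2}e^{-\lambda}$ with $\lambda\ge1/2$, it states that
\begin{equation}\label{eq-JZ}
\int\Big|\frac{\nabla p}{p\vee\rho}-\frac{\nabla q}{q\vee\rho}\Big|^2p
\le C\,d\,\max\{\lambda^3,|\log H(p,q)|\}\,H^2(p,q),
\end{equation}
where $H$ is the Hellinger distance. This inequality underlies regret bounds for nonparametric maximum likelihood \citep{JZ,SG,SGS} and optimal rates for score estimation \citep{WWY}. Suppose that $H(p,q)=\varepsilon$ and put $L=\log(1/\varepsilon)$. Even when $P$ is a point mass, the floor is active with probability at most $\varepsilon^2$ only if $\lambda$ is at least of order $d+L$. The right-hand side of \eqref{eq-JZ} is then at least of order $d(d+L)^3\varepsilon^2$, and a more dispersed prior requires a larger $\lambda$. The cubic logarithm is a main source of the gap between the resulting regret bounds and the lower bounds of \citet{PW}.

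Sharper comparisons are known when the priors are restricted. In dimension one, \citet{CW} used polynomial approximation and weighted Bernstein inequalities to show that the unregularized regret is $O(\varepsilon^2L/\log L)$ for priors on a fixed compact interval, and that this is sharp. They extended the method to exponential tails and showed that regularization is needed for heavy tails. For bounded priors, \citet{JPW} compared the Kullback--Leibler and Hellinger divergences, and \citet{LM} obtained dimension-free comparisons between $f$-divergences. \citet{SBW} studied the related passage from the cross-entropy of a classifier to the error of its guidance vector.

For unrestricted priors, to our knowledge, neither the correct logarithmic factor nor the correct dependence on the dimension has been determined. One difficulty is that the norms involved are weighted by an unknown mixture density, which can have deep valleys. Another is that a coordinatewise argument multiplies every logarithmic loss by $d$.

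We settle both questions. First, we show that Tweedie's rule for $Q$, with its score clipped at radius of order $\sqrt{d+L}$, has regret at most $C\varepsilon^2\Psi(d,L)$ under $P$, where
\begin{equation}\label{eq-Psi}
\Psi(d,L)=(d+L)\log^2\Big(e+\frac{L^3}{d+L}\Big);
\end{equation}
see Theorem \ref{thm-upper}. The same method strengthens \eqref{eq-JZ} itself; see Theorem \ref{thm-floor}. Second, we show that no rule can guarantee regret below $c\,\varepsilon^2\Psi(d,L)$, for any $d$ and any $\varepsilon\le1/e$; see Theorem \ref{thm-sharp}. Finally, we give consequences for learned priors and for the Fisher divergence between smoothed distributions.

\medskip
\noindent\textbf{Notations.} The letters $c,C,C_0,C_1,\dots$ denote positive universal constants, and $c,C$ may change from line to line. The Euclidean norm is $|\cdot|$, the centered ball of radius $R$ is $\mathbb B_R$, and $\Pi_R$ is the projection onto $\mathbb B_R$. We write $a\vee b=\max\{a,b\}$ and $a_+=a\vee0$. The standard Gaussian density on $\R^d$ is $\varphi$, the Laplacian is $\Delta$, and $e^{t\Delta}$ is convolution with $N(0,2tI)$. The space $\mathcal H^\infty$ consists of the real functions whose derivatives of all orders, including zero, belong to $L^2(\R^d)$. A weight is a positive continuous function $w$. For a scalar or vector field $v$ we set $\|v\|_w^2=\int|v|^2/w$, so that
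\begin{equation}\label{eq-dual}
\|v\|_w=\sup\Big\{\int\zeta\cdot v:\ \zeta\in C_c^\infty,\ \int|\zeta|^2w\le1\Big\}.
\end{equation}

\section{Problem setup}

This section defines the regret, the denoiser that we analyze, and the quantity whose order we determine.

\subsection{Gaussian empirical Bayes}

A prior is any Borel probability measure on $\R^d$. For priors $P,Q$ we write $p=P*\varphi$ and $q=Q*\varphi$, and
\[
s_p=\frac{\nabla p}{p},\qquad H^2(p,q)=\int(\sqrt p-\sqrt q)^2 .
\]
Under $P$ one has $s_p(y)=-\E[Z\mid Y=y]$, and the Bayes rule is $\hth_P(y)=y+s_p(y)$. Its risk is at most $d$, whether or not $P$ has moments. The regret of a measurable rule $\hth:\R^d\to\R^d$ is
\[
\Reg_P(\hth)=\E|\hth(Y)-\theta|^2-\E|\hth_P(Y)-\theta|^2=\int|\hth-\hth_P|^2p .
\]

\subsection{Clipped Tweedie rules}

The regret of $\hth_Q$ cannot be bounded in terms of $H(p,q)$ alone. If $Q=\delta_0$ and $P=(1-\eta)\delta_0+\eta\delta_z$, then $p\ge(1-\eta)q$ and so $H^2(p,q)\le2\eta$, whereas $\Reg_P(\hth_Q)\ge\eta|z|^2-d$. We therefore use
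\[
\hth_{Q,R}(y)=y+\Pi_R\,s_q(y).
\]
Unlike a floor on the density, the radius $R$ can be chosen without knowing how dispersed the prior is. Throughout, $0<\varepsilon\le1/e$ and
\begin{equation}\label{eq-param}
L=\log(1/\varepsilon),\qquad K=\lceil L\rceil,\qquad R_0=\sqrt d+2\sqrt K,\qquad \Lambda=8\sqrt{K(d+K)} .
\end{equation}
Note that $e^{-K}\le\varepsilon$ and $R_0^2\le C\Psi(d,L)$.

\subsection{The regret--Hellinger modulus}

\begin{definition}[Modulus]
The regret--Hellinger modulus in dimension $d$ is
\[
\mathcal M(d,\varepsilon)=\sup_Q\ \inf_{\hth}\ \sup_{P:\,H(p,q)\le\varepsilon}\Reg_P(\hth).
\]
\end{definition}

The rule may depend on $Q$ and $\varepsilon$ in any way. Thus $\mathcal M(d,\varepsilon)$ is the best regret bound that follows from a Hellinger guarantee alone, and a lower bound on it applies to every form of regularization.

\section{Main results}

We bound the regret from above in Section \ref{sec-upper} and prove the matching lower bound in Section \ref{sec-lower}. The proofs are in the appendices.

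\subsection{Upper bound on the regret}\label{sec-upper}

Fix two priors $P,Q$ and put
\[
G=\frac{P+Q}2,\qquad m=\frac{p+q}2=G*\varphi,\qquad f=\frac{p-q}2 .
\]
The Fourier transform of $f$ has Gaussian decay, so $f\in\mathcal H^\infty$. The main task is to bound $\nabla f$ in a weighted norm. The only smoothness information that we use is the following.

\begin{lemma}[Bounded powers of the Laplacian]\label{lem-laplace}
One has $\|f\|_m\le H(p,q)$, and $\|\Delta^jf\|_m\le\Lambda^j$ for $0\le j\le K$.
\end{lemma}

The logarithmic derivatives of $m$ are unbounded. We correct this by changing the tail of the noise kernel, which works for all priors at once.

\begin{lemma}[Modified kernel]\label{lem-kernel}
There is a bounded $C^1$ function $\kappa\ge\varphi$ such that
\[
\int(\kappa-\varphi)\le e^{-2K},\qquad|\nabla\kappa|\le R_0\kappa,\qquad e^{t\Delta}\kappa\le e^{\Lambda t}\kappa\quad(t\ge0).
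\]
Moreover, $\E(|Z|-R_0)_+^2\le e^{-2K}$.
\end{lemma}

The bounds on $\Delta^jf$ in Lemma \ref{lem-laplace} do not become small with $H(p,q)$. The next lemma uses the heat equation to transfer the smallness of a function to the powers of its Laplacian.

\begin{lemma}[Interpolation between powers of the Laplacian]\label{lem-heat}
Let $w$ be a weight with $e^{t\Delta}w\le e^{\Lambda t}w$ for all $t\ge0$, and let $B\ge e^{-K}$. Suppose that $v\in\mathcal H^\infty$ satisfies $\|v\|_w\le B$ and $\|\Delta^jv\|_w\le\Lambda^j$ for $0\le j\le K$. Then
\[
\|\Delta^kv\|_w\le B\Big(\frac{CK\Lambda}{k}\Big)^k,\qquad1\le k\le K .
\]
\end{lemma}

We then descend from the $k$-th power of the Laplacian to the gradient by means of the wave equation. The weight costs only a factor $\log(2k)$, and the dimension does not enter.

\begin{lemma}[Weighted gradient inequality]\label{lem-wave}
Let $A,B,\Omega>0$, let $k\ge1$ be an integer, and let $w$ be a locally Lipschitz weight with $|\nabla w|\le Aw$ almost everywhere. If $v\in\mathcal H^\infty$ satisfies $\|v\|_w\le B$ and $\|\Delta^kv\|_w\le B\Omega^{2k}$, then
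\[
\|\nabla v\|_w\le CB\big(\Omega+A\log(2k)\big).
\]
\end{lemma}

Applying the last two lemmas with $w=G*\kappa$ and $k$ of order $1+K^{3/2}/\sqrt{d+K}$ gives the first main result.

\begin{theorem}[Regret of the clipped rule]\label{thm-upper}
For all $d\ge1$, $0<\varepsilon\le1/e$, $R\ge R_0$ and all priors $P,Q$ on $\R^d$,
\[
\Reg_P(\hth_{Q,R})\le C\big(\Psi(d,L)+R^2\big)\big(H^2(p,q)+\varepsilon^2\big).
\]
In particular, $H(p,q)\le\varepsilon$ implies $\Reg_P(\hth_{Q,R_0})\le C\varepsilon^2\Psi(d,L)$.
\end{theorem}

Lemma \ref{lem-wave} also applies to the weight $m\vee\rho$, and yields a replacement for \eqref{eq-JZ}.

\begin{theorem}[Regularization by a floor]\label{thm-floor}
Let $\rho=(2\pi)^{-d/2}e^{-\lambda}$ with $\lambda\ge1/2$. For all priors $P,Q$ with $H(p,q)\le\varepsilon\le1/e$,
\[
\int\Big|\frac{\nabla p}{p\vee\rho}-\frac{\nabla q}{q\vee\rho}\Big|^2p
\le C\varepsilon^2\Big(\lambda\log^2(eL)+\sqrt{L(d+L)}\Big).
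\]
\end{theorem}

\begin{remark}
(i) Since $\lambda\log^2(eL)\le C\max\{\lambda^3,L\}$, Theorem \ref{thm-floor} with $\varepsilon=\min\{H(p,q),1/e\}$ implies \eqref{eq-JZ}. The new bound is linear in $\lambda$, and the dimension enters only through an additive term $\sqrt{dL}$.

(ii) The case $k=1$ of Lemma \ref{lem-wave} amounts to one application of Green's formula. This is how \citet{DDJY} and \citet{WL} pass from convergence of a regression function to convergence of its gradient. By itself that step would give a regret of order $\varepsilon$ here. \citet{JZ} reach $\varepsilon^2$ by integrating by parts $k$ times, with $k$ of order $L$, and the weight then costs $Ak$. Replacing $Ak$ by $A\log(2k)$ is what removes the cubic logarithm.

(iii) The scalar estimate behind Lemma \ref{lem-heat} is the Cartan--Gorny inequality on a half-line \citep{Gorny}. The one behind Lemma \ref{lem-wave} is a variant of the Markov inequality for the weight $e^{-|t|}$ \citep{NT}. We prove both in the form needed. The use of wave propagation to study functions of the Laplacian goes back to \citet{CGT}, and the relevance of weighted Bernstein inequalities to regret was shown by \citet{CW}.
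\end{remark}

\subsection{Lower bound on the regret}\label{sec-lower}

The hard instances consist of many Gaussian clusters above a flat background. On the sphere where a cluster falls to the level of the background, the radial derivative of the log-density changes by an amount of order $\sqrt{d+L}$. We concentrate an oscillating perturbation near this sphere, using the following radial profile.

\begin{lemma}[Oscillating profile]\label{lem-profile}
For every integer $N\ge2$ there is an entire function $h(z)=\sum_{j\ge0}h_jz^j$ such that
\begin{itemize}
\item[(a)] $\int_\R|h(x)|^2\min\{1,e^{-x}\}\,dx\le30$;
\item[(b)] $|h(x)|\ge1$ and $\im\big(h'(x)/h(x)\big)\ge(\log N)/11$ for $0\le x\le1$;
\item[(c)] $h_0=1$ and $|h_j|\le(e^4N/j^2)^j$ for $j\ge1$.
\end{itemize}
\end{lemma}

Property (a) keeps the Hellinger distance small, and (b) separates the scores. Property (c) ensures that the perturbation of the density comes from a perturbation of the prior.

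\begin{lemma}[Close mixtures with separated scores]\label{lem-pair}
There is a universal constant $C_0\ge1$ with the following property. Let $\ell\ge1$ be an integer, set
\[
a=\frac d2-1+2\ell,\qquad N=\Big\lfloor\frac{\ell^{3/2}}{\sqrt{a+\ell}}\Big\rfloor,
\]
and suppose that $N\ge2$ and $\varepsilon\le e^{-C_0\ell}$. Then there are priors $P,Q$ on $\R^d$ such that
\[
H(p,q)\le\varepsilon\qquad\text{and}\qquad\int|s_p-s_q|^2\min\{p,q\}\ge c\,\varepsilon^2a\log^2N .
\]
\end{lemma}

Lemma \ref{lem-pair} covers the range in which $L^3/(d+L)$ is large. In the remaining range it suffices to hide one light atom at an unknown location. This gives the second main result.

\begin{theorem}[Sharp modulus]\label{thm-sharp}
For all $d\ge1$ and $0<\varepsilon\le1/e$, with $L=\log(1/\varepsilon)$ and $\Psi$ as in \eqref{eq-Psi},
\[
c\,\varepsilon^2\Psi(d,L)\le\mathcal M(d,\varepsilon)\le C\varepsilon^2\Psi(d,L).
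\]
\end{theorem}

\begin{remark}
(i) For fixed $d$ and $\varepsilon\to0$, the modulus has order $\varepsilon^2\log(1/\varepsilon)(\log\log(1/\varepsilon))^2$. In particular, a bound $O(\varepsilon^2\log(1/\varepsilon))$ for arbitrary priors is false for every rule, already on the line. The priors in Lemma \ref{lem-pair} do not lie in a fixed compact set, so this is consistent with the smaller rate of \citet{CW} for that class.

(ii) For $L\le d\le L^3$ the order is $\varepsilon^2d\log^2(e+L^3/d)$. For $d\ge L^3$ it is $\varepsilon^2d$, so the regret per coordinate has the order of the squared Hellinger accuracy.
\end{remark}

\section{Applications}

The bound of Theorem \ref{thm-upper} is affine in $H^2(p,q)$ and holds for every $Q$. Taking expectations gives the following.

\begin{corollary}[Learned priors]
Let $\hat Q$ be any random prior whose mixture density $\hat q$ satisfies $\E H^2(p,\hat q)\le\varepsilon^2$, where $\varepsilon\le1/e$. Then
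\[
\E\Reg_P(\hth_{\hat Q,R_0})\le C\varepsilon^2\Psi(d,L).
\]
\end{corollary}

Here the regret refers to a new observation, independent of the data used to fit $\hat Q$. In fixed dimension, a Hellinger rate that is polynomial in the sample size $n$ thus becomes a regret bound at the cost of a factor $\log n\,(\log\log n)^2$, in place of $(\log n)^3$. There is no separate truncation bias to estimate.

For bounded priors the clipping can be dropped. We state this for an arbitrary noise level, as it occurs in diffusion models.

\begin{corollary}[Fisher divergence]
Let $P,Q$ be supported in $\mathbb B_r$, and let $p_\sigma,q_\sigma$ be the densities of their convolutions with $N(0,\sigma^2I)$. If $H(p_\sigma,q_\sigma)\le\varepsilon\le1/e$, then
\[
\int|\nabla\log p_\sigma-\nabla\log q_\sigma|^2p_\sigma\le\frac{C\varepsilon^2}{\sigma^2}\Big(\Psi(d,L)+\frac{r^2}{\sigma^2}\Big).
\]
\end{corollary}

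\begin{proof}
By scaling we may take $\sigma=1$. Under $P$ we have $|s_q(Y)|=|\hth_Q(Y)-\theta-Z|\le2r+|Z|$. With $R=R_0+2r$, Lemma \ref{lem-kernel} gives $\int|s_q-\Pi_Rs_q|^2p\le\E(|Z|-R_0)_+^2\le\varepsilon^2$. The claim follows from Theorem \ref{thm-upper} and the triangle inequality.
\end{proof}

\section{Conclusion}

We have determined, up to universal constants, how much denoising accuracy follows from Hellinger accuracy for Gaussian location mixtures with arbitrary priors. The answer is $\varepsilon^2\Psi(d,L)$ in every dimension, and a clipped Tweedie rule attains it.

Several questions remain. First, the modulus describes the worst case over a Hellinger ball. A particular estimator may have smaller regret than its Hellinger error alone implies, so Theorem \ref{thm-sharp} is not a lower bound on the minimax regret from $n$ samples. Second, in the compound setting the same observations are used for fitting and for denoising, and an empirical process argument is needed in addition to Theorem \ref{thm-floor}. Third, Lemmas \ref{lem-heat} and \ref{lem-wave} do not refer to Gaussian mixtures, and it would be useful to know for which other noise distributions they give sharp results.

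\appendix

\section{Proof of Section \ref{sec-upper}}

We use Bernstein's growth estimate for polynomials \citep[Chapter 4]{DL}: if a polynomial $g_0$ of degree at most $n$ satisfies $|g_0|\le1$ on $[-1,1]$, then
\begin{equation}\label{eq-bernstein}
|g_0(z)|\le\big(|z|+|z^2-1|^{1/2}\big)^n\qquad\text{for all }z\in\mathbb C .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem-laplace}]
Since $(\sqrt p+\sqrt q)^2\le2(p+q)$,
\[
\|f\|_m^2=\int\frac{(p-q)^2}{2(p+q)}\le H^2(p,q).
\]
The signed measure $(P-Q)/2$ is dominated by $G$. By the Cauchy--Schwarz inequality,
\[
(\Delta^jf)^2\le(G*|\Delta^j\varphi|)^2\le m\cdot\Big(G*\frac{(\Delta^j\varphi)^2}{\varphi}\Big),
\]
and hence $\|\Delta^jf\|_m^2\le\int(\Delta^j\varphi)^2/\varphi$. This equals $1$ for $j=0$.

For $j\ge1$, write $\Delta^j\varphi/\varphi=\sum_{|\alpha|=j}(j!/\alpha!)\,\mathrm{He}_{2\alpha}$, where the sum is over multi-indices of order $j$. The Hermite polynomials $\mathrm{He}_{2\alpha}$ are orthogonal in $L^2(\varphi)$, with squared norms $(2\alpha)!$. Therefore
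\[
\int\frac{(\Delta^j\varphi)^2}{\varphi}=(j!)^2\sum_{|\alpha|=j}\prod_{i=1}^d\binom{2\alpha_i}{\alpha_i}=4^jj!\prod_{i=0}^{j-1}\Big(\frac d2+i\Big),
\]
because the sum is the coefficient of $t^j$ in $(1-4t)^{-d/2}$. For $j\le K$ the right-hand side is at most $(4K(d+K))^j\le\Lambda^{2j}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-kernel}]
Write $r=|z|$, regard $\varphi$ as a function of $r$, and set $b=R_0-(d-1)/R_0$. Then $b\ge R_0-\sqrt d\ge2$. Define
\[
\kappa(z)=\begin{cases}\varphi(r),&r\le R_0,\\[2pt]\varphi(R_0)\,(R_0/r)^{d-1}e^{-b(r-R_0)},&r>R_0.\end{cases}
\]
The slope $\psi(r)=-\partial_r\log\kappa$ equals $r$ for $r\le R_0$ and $b+(d-1)/r$ for $r>R_0$. It is continuous at $R_0$ and satisfies $0\le\psi(r)\le\min\{r,R_0\}$. Hence $\kappa\ge\varphi$ and $|\nabla\kappa|\le R_0\kappa$.

The gradient of $\kappa$ is Lipschitz, so the distributional Laplacian of $\kappa$ is the pointwise one. For $r<R_0$ we have $\Delta\kappa/\kappa=r^2-d$. For $r>R_0$,
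\[
\frac{\Delta\kappa}{\kappa}=\psi^2-\psi'-\frac{d-1}r\psi=b\psi+\frac{d-1}{r^2}\le bR_0+1=R_0^2-d+2 .
\]
Since $R_0^2-d+2\le4\sqrt{dK}+6K\le\Lambda$, we get $\Delta\kappa\le\Lambda\kappa$ almost everywhere. Thus $\partial_te^{t\Delta}\kappa=e^{t\Delta}\Delta\kappa\le\Lambda e^{t\Delta}\kappa$, which gives $e^{t\Delta}\kappa\le e^{\Lambda t}\kappa$.

Let $\chi$ be the density of $|Z|$. For $r\ge\sqrt d$ we have $(\log\chi)'(r)=(d-1)/r-r\le-(r-\sqrt d)$. In particular $\chi$ decreases on $[\sqrt d,\sqrt d+1]$, so $\chi(\sqrt d+1)\le1$. Integrating from $\sqrt d+1$ to $R_0$ gives $\chi(R_0)\le e^{1/2-2K}$. For $r>R_0$ the radial density of $\kappa$ is $\chi(R_0)e^{-b(r-R_0)}$. Consequently
\[
\int(\kappa-\varphi)\le\frac{\chi(R_0)}b\le e^{-2K},\qquad
\E(|Z|-R_0)_+^2\le\int(|z|-R_0)_+^2\,\kappa=\frac{2\chi(R_0)}{b^3}\le e^{-2K}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-heat}]
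For any $u$ with $\|u\|_w<\infty$, the Cauchy--Schwarz inequality gives
\[
(e^{t\Delta}u)^2\le(e^{t\Delta}w)\,e^{t\Delta}(u^2/w)\le e^{\Lambda t}w\,e^{t\Delta}(u^2/w).
\]
Dividing by $w$ and integrating yields $\|e^{t\Delta}u\|_w^2\le e^{\Lambda t}\|u\|_w^2$. With $D=\Delta-\Lambda$, it follows that $\|e^{tD}u\|_w\le\|u\|_w$ for $t\ge0$. Put $\Omega=2e\Lambda$. By the binomial theorem and $B\ge e^{-K}$,
\begin{equation}\label{eq-DK}
\|D^Kv\|_w\le(2\Lambda)^K\le B\Omega^K .
\end{equation}

Fix $\zeta$ as in \eqref{eq-dual} and set $g(t)=\int\zeta\,e^{tD}v$. Since $v\in\mathcal H^\infty$, the function $g$ is smooth on $[0,\infty)$ and $g^{(j)}(t)=\int\zeta\,e^{tD}D^jv$. Hence $|g|\le B$ and $|g^{(K)}|\le B\Omega^K$. Let $g_0$ be the Taylor polynomial of $g$ at $0$ of degree $K-1$, and let $S=K/(e\Omega)$. As $(\Omega S)^K/K!\le1$, we have $|g_0|\le2B$ on $[0,S]$.

Apply \eqref{eq-bernstein} in the variable $1-2z/S$. For $|z|=\tau^2S$ with $\tau>0$ this gives
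\[
|g_0(z)|\le2B\big(1+2\tau^2+2\tau\sqrt{1+\tau^2}\big)^K=2B\big(\tau+\sqrt{1+\tau^2}\big)^{2K}\le2Be^{2K\tau}.
\]
For $1\le j<K$, Cauchy's estimate with $\tau=j/K$ yields
\[
|g^{(j)}(0)|=|g_0^{(j)}(0)|\le2Be^{2j}j!\Big(\frac{K^2}{j^2S}\Big)^j\le2B\Big(\frac{2e^4K\Lambda}{j}\Big)^j .
\]
By \eqref{eq-dual}, the same bound holds for $\|D^jv\|_w$. It also holds for $j=K$, by \eqref{eq-DK}.

The sequence $(2e^4K/j)^j$ is increasing for $1\le j\le K$ and exceeds $1$. Therefore $\|D^jv\|_w\le2B\Lambda^j(2e^4K/k)^k$ for $0\le j\le k$. Expanding $\Delta^k=(D+\Lambda)^k$, we obtain
\[
\|\Delta^kv\|_w\le2B\Big(\frac{4e^4K\Lambda}k\Big)^k\le B\Big(\frac{8e^4K\Lambda}k\Big)^k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-wave}]
\emph{Step 1: a weighted energy estimate.} For $u\in\mathcal H^\infty$ and $t\in\R$, define by Fourier multipliers
\[
U_tu=\cos(t\sqrt{-\Delta})\,u,\qquad V_tu=\nabla\,\frac{\sin(t\sqrt{-\Delta})}{\sqrt{-\Delta}}\,u .
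\]
These are smooth functions of $t$ with values in every Sobolev space, and
\[
\partial_tU_tu=\operatorname{div}V_tu,\qquad\partial_tV_tu=\nabla U_tu,\qquad\partial_t^2V_tu=V_t\Delta u,\qquad U_0u=u,\qquad V_0u=0 .
\]
For $\tau>0$ the function $\omega=1/(w+\tau)$ is bounded and Lipschitz, with $|\nabla\omega|\le A\omega$ almost everywhere. Let $\mathcal E(t)=\int(|U_tu|^2+|V_tu|^2)\,\omega$. By Green's formula,
\[
|\mathcal E'(t)|=\Big|2\int\omega\operatorname{div}\big((U_tu)\,V_tu\big)\Big|=\Big|2\int(U_tu)\,V_tu\cdot\nabla\omega\Big|\le A\,\mathcal E(t).
\]
Thus $\mathcal E(t)\le e^{A|t|}\mathcal E(0)$. Letting $\tau\downarrow0$, monotone convergence gives
\begin{equation}\label{eq-energy}
\|V_tu\|_w\le e^{A|t|/2}\|u\|_w .
\end{equation}

Fix a vector field $\zeta$ as in \eqref{eq-dual}, and set $g(t)=B^{-1}\int\zeta\cdot V_tv$ and $n=2k$. Applying \eqref{eq-energy} to $v$ and to $\Delta^kv$, we get
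\[
|g(t)|\le e^{A|t|},\qquad|g^{(n)}(t)|\le\Omega^ne^{A|t|},\qquad g'(0)=B^{-1}\int\zeta\cdot\nabla v .
\]
By \eqref{eq-dual}, it remains to prove that $|g'(0)|\le C(\Omega+A\log n)$.

\emph{Step 2: the scalar estimate.} Let $g_0$ be the Taylor polynomial of $g$ at $0$ of degree $n-1$, so that $g_0'(0)=g'(0)$. We may assume $g_0\not\equiv0$. Put $S=n/(e(A+\Omega))$. For $|t|\le S$,
\[
|g_0(t)|\le e^{A|t|}\Big(1+\frac{(\Omega|t|)^n}{n!}\Big)\le2e^{A|t|}\le2e^n .
\]
By \eqref{eq-bernstein}, $|g_0(t)|\le2(2e|t|/S)^n$ for real $|t|>S$. Hence $\log|g_0/2|\le\Phi$ on $\R$, where
\[
\Phi(t)=A|t|\quad(|t|\le S),\qquad\Phi(t)=n\log(2e|t|/S)\quad(|t|>S).
\]
Set $r=1/\big(2e(\Omega+A\log(en))\big)$. Then $1\le S/(2r)\le n\log(en)\le(en)^2$.

Let $z$ be nonreal with $|z|=r$. In each half-plane, the logarithm of the modulus of a polynomial is at most the Poisson integral of its boundary values. The Poisson kernel $|\im z|/(\pi|t-z|^2)$ has total mass one, and it is at most $4r/(\pi t^2)$ for $|t|>2r$. Therefore
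\begin{align*}
\log\frac{|g_0(z)|}2&\le2Ar+\frac{8r}\pi\int_{2r}^\infty\frac{\Phi(t)}{t^2}\,dt\\
&=2Ar+\frac{8r}\pi\Big(A\log\frac S{2r}+(2+\log2)\frac nS\Big)\\
&\le2Ar+\frac{8r}\pi\big(2A\log(en)+3e(A+\Omega)\big)\le6 .
\end{align*}
By continuity, $|g_0|\le2e^6$ on the whole circle $|z|=r$. Cauchy's estimate gives $|g'(0)|\le2e^6/r\le C(\Omega+A\log n)$, since $n\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-upper}]
Let $w=G*\kappa$. By Lemma \ref{lem-kernel},
\[
w\ge m,\qquad\int(w-m)\le\varepsilon^2,\qquad|\nabla w|\le R_0w,\qquad e^{t\Delta}w\le e^{\Lambda t}w .
\]
Put $B=H(p,q)+\varepsilon\ge e^{-K}$. Since $\|\cdot\|_w\le\|\cdot\|_m$, Lemma \ref{lem-laplace} shows that $f$ satisfies the hypotheses of Lemma \ref{lem-heat}. Choose
\[
k=\big\lceil K^{3/2}/\sqrt{d+K}\,\big\rceil\in\{1,\dots,K\}.
\]
Then $K\Lambda/k\le8(d+K)$, so $\|\Delta^kf\|_w\le B(C(d+K))^k$. Lemma \ref{lem-wave}, with $A=R_0$ and $\Omega^2=C(d+K)$, now gives
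\begin{equation}\label{eq-gradf}
\|\nabla f\|_w^2\le CB^2(d+K)\log^2(2k)\le CB^2\Psi(d,L),
\end{equation}
where we used $L\le K\le2L$.

We next show that, at every point,
\begin{equation}\label{eq-point}
|\Pi_Rs_p-\Pi_Rs_q|\le\frac{2(|\nabla f|+R|f|)}{p\vee q}.
\end{equation}
By symmetry assume $p\ge q$ at this point, and let $\mu=q/p$. Then $s_p-\mu s_q=2\nabla f/p$ and $1-\mu=2|f|/p$. The map $\Pi_R$ is $1$-Lipschitz, and for every vector $s$,
\[
|\Pi_Rs-\Pi_R(\mu s)|=\min\{|s|,R\}-\min\{\mu|s|,R\}\le(1-\mu)R .
\]
The triangle inequality gives \eqref{eq-point}.

On the set $\{w\le2m\}$ we use \eqref{eq-point} and $p/(p\vee q)^2\le1/m\le2/w$. On its complement we use $|\Pi_Rs_p-\Pi_Rs_q|\le2R$ and $p\le2m\le2(w-m)$. This yields
\begin{equation}\label{eq-clipped}
\int|\Pi_Rs_p-\Pi_Rs_q|^2p\le16\|\nabla f\|_w^2+16R^2\|f\|_w^2+8R^2\varepsilon^2 .
\end{equation}
Finally, $s_p(Y)=-\E[Z\mid Y]$ and $z\mapsto(|z|-R)_+^2$ is convex. By Jensen's inequality and Lemma \ref{lem-kernel},
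\begin{equation}\label{eq-bias}
\int|s_p-\Pi_Rs_p|^2p=\int(|s_p|-R)_+^2\,p\le\E(|Z|-R_0)_+^2\le\varepsilon^2 .
\end{equation}
Since $\Reg_P(\hth_{Q,R})=\int|s_p-\Pi_Rs_q|^2p$, the theorem follows from \eqref{eq-gradf}, \eqref{eq-clipped} and \eqref{eq-bias}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-floor}]
Let $\varphi_0=(2\pi)^{-d/2}$. We first recall a pointwise bound of \citet{JZ} and \citet{SG}. For any mixture density $p$, Jensen's inequality gives
\[
e^{|s_p(y)|^2/2}\le\E\big[e^{|Z|^2/2}\mid Y=y\big]=\varphi_0/p(y).
\]
The function $t\mapsto t\sqrt{2\log(\varphi_0/t)}$ increases on $(0,\varphi_0e^{-1/2}]$. Hence $|\nabla p|\le\sqrt{2\lambda}\,(p\vee\rho)$, and the same bound holds for $q$ and for $m$.

The weight $w=m\vee\rho$ therefore satisfies $|\nabla w|\le\sqrt{2\lambda}\,w$ almost everywhere. By Lemma \ref{lem-laplace}, $\|f\|_w\le\varepsilon$ and $\|\Delta^Kf\|_w\le\Lambda^K\le\varepsilon(e\Lambda)^K$. Lemma \ref{lem-wave} with $k=K$ and $\Omega^2=e\Lambda$ gives
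\[
\|\nabla f\|_w^2\le C\varepsilon^2\big(\Lambda+\lambda\log^2(2K)\big).
\]
Write $\bar p=p\vee\rho$ and $\bar q=q\vee\rho$. At a point where $\bar p\ge\bar q$,
\[
\Big|\frac{\nabla p}{\bar p}-\frac{\nabla q}{\bar q}\Big|=\frac1{\bar p}\Big|2\nabla f-(\bar p-\bar q)\frac{\nabla q}{\bar q}\Big|\le\frac{2(|\nabla f|+\sqrt{2\lambda}\,|f|)}{\bar p\vee\bar q},
\]
and by symmetry the final bound holds everywhere. Since $p/(\bar p\vee\bar q)^2\le1/w$, the integral in the theorem is at most $8\|\nabla f\|_w^2+16\lambda\|f\|_w^2$. This proves the claim.
\end{proof}

\section{Proof of Section \ref{sec-lower}}

\begin{proof}[Proof of Lemma \ref{lem-profile}]
Let $S(z)=\sum_{j\ge0}z^j/(2j+1)!=\sinh(\sqrt z)/\sqrt z$. The series shows that $|S(z)|\le e^{\sqrt{|z|}}$ on $\mathbb C$, and that $1\le S(t)\le e^{t/6}$ for $t\ge0$. We also have
\begin{equation}\label{eq-sinc}
S(-t)^2\le(1+t/3)^{-1},\qquad t\ge0 .
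\end{equation}
Indeed, with $t=y^2$ this reads $1/\sin^2y\ge1/y^2+1/3$. For $0<y<\pi$ it follows from the Laurent series of $1/\sin^2y$, whose coefficients are nonnegative. For $y\ge\pi$ the right-hand side is less than $1$.

Define
\[
h(z)=S\Big(\frac{3z}{10N}\Big)^{5N}\prod_{l=1}^N\Big(1+\frac{\mathrm iz}{10\,l}\Big).
\]

(a) For $t\ge0$ we have $\sum_{l=1}^N\log(1+t^2/l^2)\le J(t)$, where $J(t)=\int_0^N\log(1+t^2/y^2)\,dy$. Here $J(0)=0$ and
\[
J'(t)=2\arctan\frac Nt=\int_{t/N}^\infty\frac{2\,dy}{1+y^2}\le\int_{t/N}^\infty\frac{4\,dy}{(1+y)^2}=\frac4{1+t/N}.
\]
Hence $\prod_{l=1}^N(1+t^2/l^2)\le(1+t/N)^{4N}$. Together with \eqref{eq-sinc} and $S(t)\le e^{t/6}$, this gives
\[
|h(-10t)|^2\le(1+t/N)^{-N},\qquad|h(10t)|^2\le e^{4t}e^{5t}\qquad(t\ge0).
\]
The negative half-line thus contributes at most $10N/(N-1)\le20$ to the integral, and the positive half-line at most $10$.

(b) On $[0,1]$ every factor of $h$ has modulus at least $1$, and the first factor is real. So $|h|\ge1$ there, and
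\[
\im\frac{h'(x)}{h(x)}=\sum_{l=1}^N\frac{1/(10l)}{1+x^2/(10l)^2}\ge\frac{\log N}{11}.
\]

(c) Clearly $h(0)=1$. Using $\log(1+t)\le\sqrt t$, we get
\[
\log|h(z)|\le5N\sqrt{\frac{3|z|}{10N}}+\sum_{l=1}^N\sqrt{\frac{|z|}{10l}}\le4\sqrt{N|z|}.
\]
Cauchy's estimate on the circle $|z|=j^2/N$ gives the bound on $h_j$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-pair}]
Let $h$ be given by Lemma \ref{lem-profile}. Write $v=v(y)=|y|^2/4$ and $x=v-a$. The density of $N(0,2I)$ is $\varphi_2(y)=(4\pi)^{-d/2}e^{-v}$, and under it $v$ has the Gamma distribution with shape $d/2$. Define
\[
F(y)=(v/a)^\ell\,h(x),\qquad f_0=F\varphi_2,\qquad\beta=(4\pi)^{-d/2}e^{-a},\qquad\gamma=\frac{a^{d/2-1}e^{-a}}{\Gamma(d/2)} .
\]
Thus $\varphi_2=\beta e^{-x}$.

\emph{Step 1: the size of $\gamma$.} Since $a+1=d/2+2\ell$,
\[
\gamma=\gamma_1\,\frac{a^ae^{-a}}{\Gamma(a+1)},\qquad\text{where}\quad\gamma_1=\frac{\Gamma(a+1)}{a^{2\ell}\,\Gamma(d/2)}=\prod_{r=0}^{2\ell-1}\Big(1-\frac ra\Big).
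\]
As $a\ge2\ell-1/2$, the factor with index $r$ lies between $(2\ell-r)/(4\ell)$ and $1$. Hence $(2e)^{-2\ell}\le\gamma_1\le1$. By Stirling's formula, $c/\sqrt a\le a^ae^{-a}/\Gamma(a+1)\le1$. The condition $N\ge2$ implies $a\le\ell^3$. Therefore
\begin{equation}\label{eq-gamma}
e^{-C\ell}\le\gamma\le1 .
\end{equation}

\emph{Step 2: deconvolution of $f_0$.} We claim that there is a complex function $g$ with
\begin{equation}\label{eq-deconv}
(g\varphi)*\varphi=f_0,\qquad\|g\|_{L^2(\varphi)}\le e^{C_1\ell}.
\end{equation}
If $\theta\sim N(0,I)$ and $Y=\theta+Z$, then $\E[\mathrm{He}_\alpha(\theta)\mid Y]=2^{-|\alpha|/2}\mathrm{He}_\alpha(Y/\sqrt2)$, where $|\alpha|$ is the order of the multi-index. The polynomial $F_j(y)=(v/a)^\ell(v-a)^j$ has degree $2(\ell+j)$. Expanding it in Hermite polynomials, we find a polynomial $g_j$ with
\[
\E[g_j(\theta)\mid Y]=F_j(Y),\qquad\|g_j\|_{L^2(\varphi)}\le2^{\ell+j}\|F_j\|_{L^2(\varphi_2)} .
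\]
If $W$ has the Gamma distribution with shape $a+1$, then $\|F_j\|_{L^2(\varphi_2)}^2=\gamma_1\E(W-a)^{2j}$. For $|t|\le1/2$ one has $\E e^{t(W-a-1)}\le e^{(a+1)t^2}$. For $j\ge1$, take $t=\frac12\sqrt{j/(a+j)}$ to obtain
\[
\E(W-a)^{2j}\le(2j/t)^{2j}\,\E e^{t|W-a|}\le\big(Cj(a+j)\big)^j .
\]
By Lemma \ref{lem-profile}(c) and the definition of $N$, for $j\ge1$,
\[
|h_j|\,\|g_j\|_{L^2(\varphi)}\le2^\ell\Big(\frac{C_2N\sqrt{a+j}}{j^{3/2}}\Big)^j\le2^\ell\Big(C_2\max\Big\{\frac\ell j,\Big(\frac\ell j\Big)^{3/2}\Big\}\Big)^j,
\]
with $C_2\ge1$. The last step uses $(a+j)/(a+\ell)\le\max\{j/\ell,1\}$. Now
\[
\sum_{j\ge1}(C_2\ell/j)^j\le e^{C_2\ell},\qquad\text{and hence}\qquad\sum_{j\ge1}(C_2\ell/j)^{3j/2}\le e^{3C_2\ell/2}.
\]
The term $j=0$ has norm at most $2^\ell$. So $g=\sum_{j\ge0}h_jg_j$ converges in $L^2(\varphi)$ and obeys the bound in \eqref{eq-deconv}. Conditional expectation is continuous in $L^2$, and $\sum_jh_jF_j=F$ pointwise. Thus $\E[g(\theta)\mid Y]=F(Y)$, which is the identity in \eqref{eq-deconv}; it holds everywhere because both sides are continuous. This also shows that $\int|f_0|^2/\varphi_2<\infty$.

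Put $\eta=\gamma e^{-C_1\ell}$, so that $\eta\int|g|\varphi\le\gamma\le1$. By \eqref{eq-gamma}, we can fix the universal constant $C_0$ so that $\varepsilon\le e^{-C_0\ell}$ implies
\begin{equation}\label{eq-room}
\varepsilon^2\le\eta^2\gamma/4 .
\end{equation}

\emph{Step 3: a random codebook.} Choose $T$ such that $n=\beta\vol(\mathbb B_T)$ is a positive integer, and so large that
\[
(1+2/\sqrt T)^d\le2,\qquad\mathbb P(|Z|\le\sqrt T)\ge\frac12,\qquad\int_{|y|>\sqrt T}\frac{|f_0|^2}{\varphi_2}\le\gamma .
\]
Let $z_1,\dots,z_n$ be uniform on $\mathbb B_T$, and let $\sigma_1,\dots,\sigma_n$ be uniform on the complex unit circle, all independent. Define a positive measure $\mu$ and a real signed measure $\nu$ by their densities
\[
\mu(\theta)=\beta\,\mathbf 1\{|\theta|\le T+2\sqrt T\}+\sum_{i=1}^n\big((1+\eta|g|)\varphi\big)(\theta-z_i),\qquad
\nu(\theta)=\eta\re\sum_{i=1}^n\sigma_i\,(g\varphi)(\theta-z_i).
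\]
Then $|\nu|\le\mu$. Each of the $n$ clusters in $\mu$ has mass at most $2$, and the background has mass at most $2n$. So the total mass $M$ of $\mu$ is at most $4n$. Set
\[
b=\mu*\varphi,\qquad f_i=f_0(\cdot-z_i),\qquad u=\frac{\nu*\varphi}b=\eta\re\sum_{i=1}^n\sigma_i\frac{f_i}b .
\]
We have $|u|\le1$. Consider
\[
I_0=\int u^2b,\qquad I_1=\int|\nabla u|^2b,\qquad X=n\eta^2\gamma .
\]
The function $b$ does not depend on the phases $\sigma_i$. Averaging over them gives
\begin{equation}\label{eq-phases}
\E I_0=\frac{\eta^2}2\sum_{i=1}^n\E\int\frac{|f_i|^2}b,\qquad\E I_1=\frac{\eta^2}2\sum_{i=1}^n\E\int\Big|\nabla\frac{f_i}b\Big|^2b .
\end{equation}

\emph{Step 4: upper bound on $\E I_0$.} We always have $b(z_i+y)\ge\varphi_2(y)$. For $|y|\le\sqrt T$ the background gives $b(z_i+y)\ge\beta/2$, and so $b(z_i+y)\ge\frac12\varphi_2(y)\max\{1,e^x\}$. Since $v^ae^{-v}$ is largest at $v=a$, Lemma \ref{lem-profile}(a) yields
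\[
\int\frac{|f_0|^2}{\varphi_2\max\{1,e^x\}}=\int_0^\infty\frac{v^ae^{-v}}{a^{2\ell}\,\Gamma(d/2)}\,|h(v-a)|^2\min\{1,e^{a-v}\}\,dv\le30\gamma .
\]
Adding the region $|y|>\sqrt T$, we get $\int|f_i|^2/b\le61\gamma$. By \eqref{eq-phases},
\begin{equation}\label{eq-I0}
\E I_0\le31X .
\end{equation}

\emph{Step 5: lower bound on $\E I_1$.} Let $\Sigma=\{y:0\le x\le1\}$. On this shell $|f_0|\ge\beta/e$ and $|\nabla x|^2=v\ge a$. On $z_i+\Sigma$ we may write
\[
\nabla\frac{f_i}b=\frac{f_i}b\Big(\frac{\nabla f_i}{f_i}-\frac{\nabla b}b\Big).
\]
The vector $\nabla b/b$ is real, and $\im(\nabla f_0/f_0)=\im(h'(x)/h(x))\,\nabla x$. Keeping only the imaginary part of the bracket and using Lemma \ref{lem-profile}(b), we obtain
\begin{equation}\label{eq-shell}
\Big|\nabla\frac{f_i}b\Big|^2b\ge\frac{c\,\beta^2a\log^2N}b\qquad\text{on }z_i+\Sigma .
\end{equation}
The volume $V$ of $\Sigma$ satisfies
\[
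\beta V=\int_a^{a+1}\frac{v^{d/2-1}e^{-a}}{\Gamma(d/2)}\,dv\ge\frac\gamma2 .
\]

We now bound $\E\int_{z_i+\Sigma}b$. The background contributes at most $\beta V$. Cluster $i$ contributes at most $\int_\Sigma\varphi_2+\eta\int|g|\varphi\le\beta V+\gamma\le3\beta V$. Every other cluster has mass at most $2$, and its center is independent of $z_i$ with density at most $1/\vol(\mathbb B_T)=\beta/n$. Together these clusters contribute at most $2\beta V$ in expectation. Hence $\E\int_{z_i+\Sigma}b\le6\beta V$, and the Cauchy--Schwarz inequality gives
\[
\E\int_{z_i+\Sigma}\frac1b\ge\frac{V^2}{6\beta V}=\frac V{6\beta}.
\]
With \eqref{eq-phases} and \eqref{eq-shell}, this shows that
\begin{equation}\label{eq-I1}
\E I_1\ge c\,n\eta^2\beta V\,a\log^2N\ge c\,X\,a\log^2N .
\end{equation}

\emph{Step 6: the two priors.} By \eqref{eq-I0} and \eqref{eq-I1}, there is a realization of the centers and phases for which
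\[
I_1\ge c\,(I_0+X)\,a\log^2N .
\]
Fix it, and define $\tau>0$ by $\tau^2=\varepsilon^2M/(4(I_0+X))$. From $M\le4n$ and \eqref{eq-room} we get $\tau\le1/2$. Let $Q=\mu/M$, and let $P$ be the positive measure $\mu+\tau\nu$ normalized to have mass one. Then
\[
q=\frac bM,\qquad p=\frac{(1+\tau u)\,q}{\xi},\qquad\text{where}\quad\xi=\int(1+\tau u)\,q\in\Big[\frac12,\frac32\Big].
\]
On the one hand,
\[
H^2(p,q)\le\int\frac{(p-q)^2}q=\frac{\tau^2\operatorname{Var}_q(u)}{\xi^2}\le\frac{4\tau^2I_0}M\le\varepsilon^2 .
\]
On the other hand, $\min\{p,q\}\ge q/3$ and $|s_p-s_q|=\tau|\nabla u|/(1+\tau u)\ge\frac23\tau|\nabla u|$. Therefore
\[
\int|s_p-s_q|^2\min\{p,q\}\ge\frac{4\tau^2I_1}{27M}=\frac{\varepsilon^2I_1}{27(I_0+X)}\ge c\,\varepsilon^2a\log^2N .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-sharp}]
The upper bound is contained in Theorem \ref{thm-upper}. For the lower bound, put $\Theta=L^3/(d+L)$ and let $C_3$ be a sufficiently large universal constant.

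Suppose first that $\Theta\ge C_3$, and take $\ell=\lfloor L/C_0\rfloor$ in Lemma \ref{lem-pair}. Since $L^2\ge C_3$, we have $L/(2C_0)\le\ell\le L$. It follows that $c(d+L)\le a\le C(d+L)$ and, for $C_3$ large enough, $N\ge\lfloor c\sqrt\Theta\rfloor\ge\Theta^{1/4}\ge2$. Let $P,Q$ be the priors given by the lemma. Both mixtures lie within Hellinger distance $\varepsilon$ of $q$, and every rule $\hth$ satisfies
\[
\Reg_P(\hth)+\Reg_Q(\hth)\ge\frac12\int|s_p-s_q|^2\min\{p,q\}\ge c\,\varepsilon^2(d+L)\log^2\Theta .
\]
Hence $\mathcal M(d,\varepsilon)\ge c\,\varepsilon^2\Psi(d,L)$.

Suppose now that $\Theta<C_3$. Then either $L\le d$ or $L^2\le2C_3$, and in both cases $\Psi(d,L)\le Cd$. Take $Q=\delta_0$ and $P_z=(1-\eta)\delta_0+\eta\delta_z$, with $\eta=\varepsilon^2/2$. The mixture density $p_z$ of $P_z$ satisfies $H^2(p_z,q)\le2-2\sqrt{1-\eta}\le\varepsilon^2$ for every $z$. The rule that returns the nearer of the two atoms shows that the Bayes risk of $P_z$ is at most $|z|^2e^{-|z|^2/8}$. So, for every rule $\hth$,
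\[
\Reg_{P_z}(\hth)\ge\eta\,\E|\hth(z+Z)-z|^2-|z|^2e^{-|z|^2/8}.
\]
Average this over $z\sim N(0,\sigma^2I)$. The average of the first term is at least $\eta$ times the Bayes risk of this Gaussian prior, that is, at least $\eta d\sigma^2/(1+\sigma^2)$. The average of the second term tends to zero as $\sigma\to\infty$, by bounded convergence. Thus $\sup_z\Reg_{P_z}(\hth)\ge\eta d$, and $\mathcal M(d,\varepsilon)\ge\varepsilon^2d/2\ge c\,\varepsilon^2\Psi(d,L)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Cheeger, Gromov and Taylor(1982)]{CGT}
Cheeger, J., Gromov, M. and Taylor, M. (1982). Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds. \emph{Journal of Differential Geometry} \textbf{17} 15--53.

\bibitem[Chen and Wu(2026)]{CW}
Chen, J. and Wu, Y. (2026). Sharp regret--Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv preprint.

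\bibitem[DeVore and Lorentz(1993)]{DL}
DeVore, R. A. and Lorentz, G. G. (1993). \emph{Constructive Approximation}. Springer.

\bibitem[Ding et al.(2024)]{DDJY}
Ding, Z., Duan, C., Jiao, Y. and Yang, J. Z. (2024). Semi-supervised deep Sobolev regression: estimation, variable selection and beyond. arXiv preprint.

\bibitem[Efron(2011)]{Efron}
Efron, B. (2011). Tweedie's formula and selection bias. \emph{Journal of the American Statistical Association} \textbf{106} 1602--1614.

\bibitem[Ghosal and van der Vaart(2001)]{GV}
Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{The Annals of Statistics} \textbf{29} 1233--1263.

\bibitem[Gorny(1939)]{Gorny}
Gorny, A. (1939). Contribution \`a l'\'etude des fonctions d\'erivables d'une variable r\'eelle. \emph{Acta Mathematica} \textbf{71} 317--358.

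\bibitem[Jia, Polyanskiy and Wu(2023)]{JPW}
Jia, Z., Polyanskiy, Y. and Wu, Y. (2023). Entropic characterization of optimal rates for learning Gaussian mixtures. In \emph{Conference on Learning Theory}.

\bibitem[Jiang and Zhang(2009)]{JZ}
Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. \emph{The Annals of Statistics} \textbf{37} 1647--1684.

\bibitem[Lee and Ma(2026)]{LM}
Lee, J. and Ma, C. (2026). Dimension-free comparison inequalities between $f$-divergences for Gaussian location mixtures. arXiv:2610.25070.

\bibitem[Nevai and Totik(1986)]{NT}
Nevai, P. and Totik, V. (1986). Weighted polynomial inequalities. \emph{Constructive Approximation} \textbf{2} 113--127.

\bibitem[Polyanskiy and Wu(2021)]{PW}
Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

\bibitem[Robbins(1956)]{Robbins}
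Robbins, H. (1956). An empirical Bayes approach to statistics. In \emph{Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability} \textbf{1} 157--163.

\bibitem[Saha and Guntuboyina(2020)]{SG}
Saha, S. and Guntuboyina, A. (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. \emph{The Annals of Statistics} \textbf{48} 738--762.

\bibitem[Sahu, Banerjee and Wu(2026)]{SBW}
Sahu, S., Banerjee, A. and Wu, Y. (2026). Provably reliable classifier guidance via cross-entropy control. arXiv:2601.21200.

\bibitem[Soloff, Guntuboyina and Sen(2025)]{SGS}
Soloff, J. A., Guntuboyina, A. and Sen, B. (2025). Multivariate, heteroscedastic empirical Bayes via nonparametric maximum likelihood. \emph{Journal of the Royal Statistical Society, Series B} \textbf{87} 1--32.

\bibitem[Wibisono, Wu and Yang(2024)]{WWY}
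Wibisono, A., Wu, Y. and Yang, K. Y. (2024). Optimal score estimation via empirical Bayes smoothing. In \emph{Conference on Learning Theory}.

\bibitem[Wu and Li(2024)]{WL}
Wu, D. and Li, X. (2024). Sparse deep neural networks for nonparametric estimation in high-dimensional sparse regression. arXiv:2406.18137.

\bibitem[Zhang(2009)]{Zhang}
Zhang, C.-H. (2009). Generalized maximum likelihood estimation of normal mixture densities. \emph{Statistica Sinica} \textbf{19} 1297--1318.

\end{thebibliography}

\end{document}
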